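\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{A Short Proof of the Condition Number Bound\\ for Sparse Hierarchical Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quality of an approximate factorization as a preconditioner depends on how its
error is distributed between low and high frequencies. Yang, Pouransari and Darve
quantified this for a symmetric positive definite matrix $A$: they bounded the
preconditioned condition number for any symmetric approximation that is sufficiently
accurate on each subspace of an $A$-orthogonal decomposition. Their proof is a
recursion on Rayleigh quotients over nested subspaces. We derive their theorem in
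three lines, using the Cauchy--Schwarz inequality and the triangle inequality. The
argument also replaces their constant $2/\sqrt3$ by $1$, and the resulting bound does
not depend on the ordering of the subspaces.
\end{abstract}

\section{Introduction}

Many discretizations of elliptic partial differential equations lead to a linear
system
\begin{equation}
\label{eq:Axb}
Ax=b
\end{equation}
in which $A\in\mathbb{R}^{n\times n}$ is large, sparse and symmetric positive definite
(SPD). Fill-in makes an exact factorization expensive, and an unpreconditioned
iteration slows down as the mesh is refined.

Hierarchical solvers, such as the hierarchical interpolative factorization \cite{HY}
and LoRaSp \cite{PCD}, compress the fill-in to low rank. They produce a symmetric
matrix $A_\cH\approx A$ that is cheap to invert and serves as a preconditioner. A
small relative error $\|A-A_\cH\|/\|A\|$ is not enough for this purpose, because the
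error may still be large compared with the smallest eigenvalues of $A$.

Bebendorf, Bollh\"ofer and Bratsch \cite{BBB1,BBB2} addressed this difficulty by
making the approximation exact on selected vectors. They proved spectral equivalence
under conditions on these vectors and on the truncation threshold. Yang, Pouransari
and Darve \cite{YPD} carried the idea over to LoRaSp. Their main theorem
\cite[Theorem~2]{YPD} allows a different accuracy on each subspace of an
$A$-orthogonal decomposition, and bounds $\kappa(A_\cH^{-1}A)$ when a weighted sum of
these accuracies is less than one. Klockiewicz and Darve \cite{KD} later used the
results of \cite{YPD} to motivate preserving piecewise polynomial vectors. Other
subsequent analyses \cite{Chen,KCHTD} estimate the effect of a single compression
step under different hypotheses. The only earlier proof of the theorem that we know
of is the original one.

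That proof estimates the quadratic form $((A_\cH-A)v,v)$, which contains cross terms
between the subspaces. It removes one subspace at a time and splits a maximum of
Rayleigh quotients into two maxima. It then controls the cross terms with a quadratic
identity and the arithmetic--geometric mean inequality, at the cost of a factor
$2/\sqrt3$.

In this paper, we compare the vector $(A-A_\cH)v$ with the vector $Av$ instead. Both
are linear in $v$, so there are no cross terms and no recursion is needed. The
ingredients are classical. Our first step is the usual stability estimate for a
Galerkin approximation. An inequality $\|(A-A_\cH)v\|\le\delta\|Av\|$ is a relative
bound in the sense of Kato \cite{Kato}, and comparing a preconditioner with $A$
through such norms is the viewpoint of Faber, Manteuffel and Parter \cite{FMP}.
Locating eigenvalues by applying a norm inequality to an eigenvector is the method of
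Bauer and Fike \cite{BF}. Our observation is that these steps together give the whole
theorem. No result from the cited works is assumed.

This paper contributes the following, for SPD $A$ and symmetric $A_\cH$.
\begin{enumerate}
\item A three-line proof of \cite[Theorem~2]{YPD} under its original hypotheses, for
any number of $A$-orthogonal subspaces.
\item From the same three lines, a bound that is at least as strong and needs a weaker
smallness condition, together with an estimate of the Euclidean error of the solver.
\item Examples showing that our condition number bound is the best possible function
of the ratios that appear in it.
\end{enumerate}

Section~\ref{sec:setting} fixes the notation and recalls the statement to be proved.
Section~\ref{sec:convergence} contains the complete proof. The error estimate in
Section~\ref{sec:error} and the sharpness result in the appendix are supplements on
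which the proof does not depend.

\section{Preconditioned linear systems}
\label{sec:setting}

Throughout, $A$ is SPD with largest eigenvalue $\lmax=\|A\|$, and $A_\cH$ is a real
symmetric matrix of the same size, as in \cite{YPD}. The inner product
$(\cdot,\cdot)$ and the norm $\|\cdot\|$ are Euclidean.

The matrix $A^{-1}A_\cH$ is similar to the symmetric matrix $A^{-1/2}A_\cH A^{-1/2}$.
Its eigenvalues are therefore real, and the extreme ones are the minimum and maximum
of $(A_\cH v,v)/(Av,v)$ over $v\ne0$. When they are positive, the condition number
$\kappa(A_\cH^{-1}A)=\kappa(A^{-1}A_\cH)$ is the largest eigenvalue divided by the
smallest. The definition by singular values is covered in Section~\ref{sec:error}.

\subsection{Accuracy on subspaces}

The hypotheses of \cite{YPD} concern nonzero subspaces $S_1,\ldots,S_N$ and numbers
$\epsilon_1,\ldots,\epsilon_N\ge0$.
\begin{itemize}
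\item[({\bf A1})] $\mathbb{R}^n=S_1\oplus\cdots\oplus S_N$, and $(Au,w)=0$ whenever
$u\in S_i$, $w\in S_j$ and $i\ne j$.
\item[({\bf A2})] $\|(A-A_\cH)u\|\le\epsilon_i\lmax\|u\|$ for every $i$ and every
$u\in S_i$.
\end{itemize}
The subspaces need not be invariant under $A$. Put
\begin{equation}
\label{eq:Delta}
\mu_i:=\min_{0\ne u\in S_i\oplus\cdots\oplus S_N}\frac{(Au,u)}{(u,u)},
\qquad
\Delta:=\frac{\epsilon_N\lmax}{\mu_N}
+\frac{2}{\sqrt3}\sum_{i<N}\frac{\epsilon_i\lmax}{\mu_i}.
\end{equation}
Theorem~2 of \cite{YPD} states that ({\bf A1}), ({\bf A2}) and $\Delta<1$ imply
$\kappa(A_\cH^{-1}A)\le(1+\Delta)/(1-\Delta)$.

\section{Convergence Analysis}
\label{sec:convergence}

Suppose that ({\bf A1}) and ({\bf A2}) hold. We use the lowest frequency of each
subspace separately, and set
\begin{equation}
\label{eq:delta}
\nu_i:=\min_{0\ne u\in S_i}\frac{(Au,u)}{(u,u)}>0,
\qquad
\delta:=\sum_{i=1}^N\frac{\epsilon_i\lmax}{\nu_i}.
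\end{equation}

Write any $v\in\mathbb{R}^n$ as $v=v_1+\cdots+v_N$ with $v_i\in S_i$. By
$A$-orthogonality and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:component}
\nu_i\|v_i\|^2\le(Av_i,v_i)=(Av,v_i)\le\|Av\|\,\|v_i\|.
\end{equation}
Hence $\|v_i\|\le\|Av\|/\nu_i$. The triangle inequality and ({\bf A2}) now give
\begin{equation}
\label{eq:relative}
\|(A-A_\cH)v\|\le\sum_{i=1}^N\epsilon_i\lmax\|v_i\|\le\delta\,\|Av\|.
\end{equation}
If $v$ is an eigenvector of $A^{-1}A_\cH$ with eigenvalue $\theta$, then
$(A-A_\cH)v=(1-\theta)Av$ and $Av\neq0$, so
\begin{equation}
\label{eq:eig}
|1-\theta|\le\delta.
\end{equation}
All eigenvalues of $A^{-1}A_\cH$ thus lie in $[1-\delta,1+\delta]$, which proves the
following theorem.

\begin{theorem}
\label{thm:main}
Let $A$ be SPD and $A_\cH$ symmetric. If ({\bf A1}) and ({\bf A2}) hold and
$\delta<1$, then
\[
(1-\delta)(Av,v)\le(A_\cH v,v)\le(1+\delta)(Av,v)\qquad\text{for all }v\in\mathbb{R}^n.
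\]
In particular, $A_\cH$ is SPD and
\[
\kappa(A_\cH^{-1}A)\le\frac{1+\delta}{1-\delta}.
\]
\end{theorem}

Since $S_i\subseteq S_i\oplus\cdots\oplus S_N$, we have $\nu_i\ge\mu_i$. Together with
$1<2/\sqrt3$, this gives $\delta\le\Delta$ term by term. As $(1+t)/(1-t)$ increases
on $[0,1)$, the theorem of Yang, Pouransari and Darve follows.

\begin{corollary}[{\cite[Theorem~2]{YPD}}]
\label{cor:YPD}
Let $A$ be SPD and $A_\cH$ symmetric. If ({\bf A1}) and ({\bf A2}) hold and
$\Delta<1$, then
\[
\kappa(A_\cH^{-1}A)\le
\frac{1+\epsilon_N\lmax/\mu_N+\frac{2}{\sqrt3}\sum_{i<N}\epsilon_i\lmax/\mu_i}
     {1-\epsilon_N\lmax/\mu_N-\frac{2}{\sqrt3}\sum_{i<N}\epsilon_i\lmax/\mu_i}.
\]
\end{corollary}

The inequality $\delta\le\Delta$ is strict as soon as $\epsilon_i>0$ for some $i<N$.
We compare the two quantities in the three situations discussed in \cite{YPD}.

\begin{example}
For $N=1$, both $\nu_1$ and $\mu_1$ equal the smallest eigenvalue of $A$. Then
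$\delta=\Delta=\epsilon_1\kappa(A)$, and the two bounds agree.
\end{example}

\begin{example}
Let $S_1$ be spanned by a few test vectors, and let $S_2$ be its $A$-orthogonal
complement. Then $\nu_2=\mu_2$ and
\[
\delta=\frac{\epsilon_1\lmax}{\nu_1}+\frac{\epsilon_2\lmax}{\mu_2},
\qquad
\Delta=\frac{2}{\sqrt3}\,\epsilon_1\kappa(A)+\frac{\epsilon_2\lmax}{\mu_2}.
\]
In $\delta$, the error on $S_1$ is divided by the lowest frequency present in $S_1$,
which may be much larger than the smallest eigenvalue of $A$. If the test vectors are
preserved exactly, we may take $\epsilon_1=0$, and the two bounds agree again.
\end{example}

\begin{example}
Let $S_i=\operatorname{span}\{e_i\}$, where $e_1,\ldots,e_n$ are orthonormal
eigenvectors of $A$ with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. With the
smallest $\epsilon_i$ allowed by ({\bf A2}),
\[
\delta=\sum_{i=1}^n\frac{\|(A-A_\cH)e_i\|}{\lambda_i}.
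\]
In $\Delta$, every term of this sum except the last is multiplied by $2/\sqrt3$.
\end{example}

\section{Error Estimate}
\label{sec:error}

Inequality \eqref{eq:relative} also controls the solver in the Euclidean norm. Assume
$\delta<1$ and let $T:=A_\cH A^{-1}$. Substituting $v=A^{-1}f$ in \eqref{eq:relative}
gives $\|I-T\|\le\delta$, so the singular values of $T$ lie in $[1-\delta,1+\delta]$.
Because $A$ and $A_\cH$ are symmetric, $A_\cH^{-1}A$ is the transpose of $T^{-1}$.
Consequently $\|A^{-1}A_\cH\|\le1+\delta$, $\|A_\cH^{-1}A\|\le1/(1-\delta)$, and
\[
\|I-A_\cH^{-1}A\|=\|T^{-1}(T-I)\|\le\frac{\delta}{1-\delta}.
\]
If $x$ solves \eqref{eq:Axb} and $A_\cH x_\cH=b$, then $x-x_\cH=(I-A_\cH^{-1}A)x$. We
have shown the following.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\|A_\cH^{-1}A\|\,\|A^{-1}A_\cH\|\le\frac{1+\delta}{1-\delta}
\qquad\text{and}\qquad
\|x-x_\cH\|\le\frac{\delta}{1-\delta}\,\|x\|.
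\]
\end{corollary}

Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:YPD} remain true when $\kappa$
denotes the ratio of the extreme singular values.

\section{Conclusion}

The condition number bound of \cite{YPD} follows from one fact: the $A$-orthogonal
component of $v$ in $S_i$ has length at most $\|Av\|/\nu_i$. Adding up the errors on
the components and testing the result on an eigenvector completes the proof, with
$\delta$ in place of $\Delta\ge\delta$. As in \cite{YPD}, the result is conditional.
The accuracies in ({\bf A2}) and the smallness condition have to be verified for the
factorization at hand.

\appendix
\section{Sharpness of the bound}

Fix positive numbers $t_1,\ldots,t_N$ with sum $\delta<1$. We construct examples in
which these are the terms of the sum in \eqref{eq:delta}. Let $u_1,\ldots,u_N$ be the
standard basis of $\mathbb{R}^N$, take $0<\varphi<\pi/2$, and define
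\[
w_1=\sqrt{t_1}\,u_1,\qquad
w_i=\sqrt{t_i}\,(u_1\cos\varphi+u_i\sin\varphi)\quad(2\le i\le N).
\]
The matrix $W=[w_1,\ldots,w_N]$ is triangular with nonzero diagonal. Hence
$B:=(WW^T)^{-1}$ is SPD and $W^TBW=I$. On $\mathbb{R}^{2N}$, take
\[
A=\begin{pmatrix}B&0\\0&B\end{pmatrix},\qquad
A_\cH=\begin{pmatrix}B+I&0\\0&B-I\end{pmatrix},\qquad
S_i=\left\{\begin{pmatrix}\alpha w_i\\ \beta w_i\end{pmatrix}:
\alpha,\beta\in\mathbb{R}\right\}.
\]
The identity $W^TBW=I$ gives ({\bf A1}). For $v\in S_i$ as above,
$(Av,v)=\alpha^2+\beta^2$ and $\|v\|^2=t_i(\alpha^2+\beta^2)$, so $\nu_i=1/t_i$. Since
$A-A_\cH$ is an orthogonal matrix, ({\bf A2}) holds with $\epsilon_i=1/\lmax$.
Therefore $\epsilon_i\lmax/\nu_i=t_i$.

The matrix $A^{-1}A_\cH$ is block diagonal with blocks $I\pm WW^T$, so its extreme
eigenvalues are $1\pm\|W\|^2$. Finally,
\[
\delta\cos^2\varphi\le\|W^Tu_1\|^2\le\|W\|^2\le\sum_{i=1}^N\|w_i\|^2=\delta.
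\]
Letting $\varphi\to0$ and using Theorem~\ref{thm:main} for the upper bound, we obtain
the following.

\begin{theorem}
Let $t_1,\ldots,t_N>0$ have sum $\delta<1$. Consider all SPD $A$, symmetric $A_\cH$,
subspaces $S_i$ and accuracies $\epsilon_i$, in any dimension, that satisfy
({\bf A1}), ({\bf A2}) and $\epsilon_i\lmax/\nu_i=t_i$ for each $i$. The supremum of
$\kappa(A_\cH^{-1}A)$ over this class is $(1+\delta)/(1-\delta)$.
\end{theorem}

\end{document}
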